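# A sharp threshold for the k-optimality hierarchy on random knapsack interdiction problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the bounds given by a $k$-optimal follower converge on knapsack interdiction problems with independent uniform data. We assume that the leader's budget stays a constant factor below the expected total interdiction cost, and that the rescaled capacity and an explicit threshold $\kappa$ both tend to infinity. The threshold can be as large as $n^{1/3-o(1)}$. For $k\ge3$, level $k$ attains asymptotically the fraction $\min\{1,((k-1)/\kappa)^3\}$ of the optimum. Its leader's decision is suboptimal by a factor of at least $2-o(1)$ below the threshold and is asymptotically optimal above it. We also show that no family of $e^D$ exchange moves, even one tailored to the instance, attains asymptotically more than the fraction $\min\{1,D^3/(6\kappa^3)\}$ as $D\to\infty$. This bound is tight when the rescaled capacity is at least $\ln^3n$ and $\ln^3n\le D\le n$.

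## 1 Introduction

The knapsack interdiction problem [4, 6] reads

$$
[\mathrm{KI}]\quad \eta^*=\min_{x\in\{0,1\}^n}\{\Phi(x):\ a^Tx\le C_u\},\qquad
\Phi(x)=\max_{y\in\{0,1\}^n}\{p^Ty:\ w^Ty\le C_l,\ x+y\le \mathbf 1\}.
$$

A pair $(x,y)$ is *feasible* if it satisfies all the constraints above. Item $j$ is *interdicted* if $x_j=1$, *packed* if $y_j=1$, and *free* otherwise.

A *move* is a pair $(T_1,T_2)$ of disjoint sets of items, and its size is $|T_1|+|T_2|$. It *improves* $(x,y)$ if $T_1$ is free, $T_2$ is packed, and replacing $T_2$ by $T_1$ respects the capacity and increases the profit. A feasible pair is *$\mathcal D$-stable* if no move in the family $\mathcal D$ improves it. Put

$$\eta(\mathcal D)=\min\{p^Ty:\ (x,y)\text{ is }\mathcal D\text{-stable}\}\le\eta^*.$$

Level $k$ of the hierarchy of [1, 10] is the bound $\eta_k$ obtained from all moves of size at most $k$. Its stable pairs are called *$k$-optimal*. The leader's part $x_k$ of a minimizing pair also gives the upper bound $\Phi(x_k)\ge\eta^*$.

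In the experiments of [1], both bounds are within a few percent of $\eta^*$ at $k=3$. The items there are uniformly distributed and $C_u\approx C_l$. We keep uniform items and let the two budgets differ. Define

$$
h=\frac{n}{2C_u},\qquad \ell=hC_l,\qquad Q=\frac{4(b-1)}{b^2}\ \text{ with } b=\min\{h,2\},\qquad
\kappa=\Big(\frac{4Q\,C_u^2}{3\,n\,C_l}\Big)^{1/3}.
$$

Note that $Q=1$ when $C_u\le n/4$. The following assumptions apply to all our results.

**Assumption 1.** *All $a_j,w_j,p_j$ are independent and uniform on $[0,1]$.*

**Assumption 2.** *The budgets are deterministic, $h\ge h_0$ for a constant $h_0>1$, and $\ell\to\infty$ and $\kappa\to\infty$ as $n\to\infty$.*

For example, $C_u=n/4$ and $C_l=n^\beta$ with $0<\beta<1$ give $\kappa=(n^{1-\beta}/12)^{1/3}$. We write $X\sim Y$ if $X/Y\to1$ in probability.

**Theorem 1.** *We have $\eta^*\sim Q\ell/2$, and for every sequence $k=k(n)$ with $3\le k\le n$,*

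$$\frac{\eta_k}{\eta^*}\sim\min\Big\{1,\Big(\frac{k-1}{\kappa}\Big)^3\Big\}.$$

**Theorem 2.** *Let $3\le k\le n$, and let $x_k$ be any optimal leader's decision at level $k$. If $\limsup k/\kappa<1$, then $\Phi(x_k)/\eta^*\sim2/Q\ge2$. If $\liminf k/\kappa>1$, then $\Phi(x_k)\sim\eta^*$.*

One may try to improve the hierarchy by preprocessing the moves, or by choosing other moves. Let $\Gamma(D)$ be the maximum of $\eta(\mathcal D)$ over all families of at most $e^D$ moves. The moves may have any size and may depend on the instance.

**Theorem 3.** *Let $D=D(n)\to\infty$. For every $\varepsilon>0$, with probability tending to one,*

$$\frac{\Gamma(D)}{\eta^*}\le(1+\varepsilon)\min\Big\{1,\frac{D^3}{6\kappa^3}\Big\}.$$

*If also $\ell\ge\ln^3n$ and $\ln^3n\le D\le n$, then $\Gamma(D)/\eta^*\sim\min\{1,D^3/(6\kappa^3)\}$.*

The hierarchy was proposed in [1] and developed by Shi, Prokopyev and Ralphs [10]. Battista and Ralphs [2] extend it to general integer followers and identify it with a closure of intersection cuts from improving directions. For knapsack interdiction, the evidence in these works on the size of the gap is computational. The problem itself has an approximation scheme [5]; see also [12]. For a single random knapsack, Lueker [9] and Beier and Vöcking [3] analyze optimal solutions by representing items as points near a line through the origin, a picture that we borrow. Random constructions of bad local optima appear for set packing in [8, 11]. We know of no earlier determination of the convergence curve, or of the best family of moves, in the present setting.

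The gap arises because the leader can manufacture a bad local optimum. The leader interdicts the light items, regardless of profit, except for some very light and unprofitable ones with which the knapsack is filled. Every improvement must then drop many items at once. Most of our work goes into showing that no other strategy is asymptotically better below the threshold. The results have the following consequences.

- Under Assumptions 1 and 2, every fixed level captures a vanishing fraction of the optimum. The upper bound $\Phi(x_k)$ makes no asymptotic progress between levels $3$ and $(1-\varepsilon)\kappa$.
- Suppose $\ell,\kappa\ge\ln^4n$. Reaching a fixed ratio $r\in(0,1)$ takes exactly $\exp((1+o(1))(6r)^{1/3}\kappa)$ moves. The hierarchy uses $\exp(\Theta(\kappa\ln n))$ moves before preprocessing. A better selection can remove the logarithm, and the remaining constant cannot be improved.
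- The size bound applies to every relaxation that excludes a feasible pair only when one of its moves improves that pair. It is not a bound on arbitrary mixed-integer formulations.

The budgets $C_u\approx C_l$ used in [1] give $\kappa<1$. They lie outside Assumption 2, and we make no claim about them.

**Notation.** For a vector $v$ and a set $T$, let $v(T)=\sum_{j\in T}v_j$. We identify $y$ with the set of packed items. Let $\xi_+=\max\{\xi,0\}$ and $\alpha=6^{1/3}$. Double integrals are taken over the nonnegative quadrant unless indicated otherwise.

## 2 The bilevel problem with random items

### 2.1 Two scales

Let $N=2C_u$, and rescale the weights to $u_j=hw_j$. The capacity becomes $\ell$. The points $(u_j,p_j)$ are uniform in $[0,h]\times[0,1]$ with intensity $N$. Since $\kappa^3=QN/(3\ell)$, we have $\ell=o(N)$.

Set $d=k-1$ for Theorems 1 and 2, and $d=D/\alpha$ for Theorem 3. Define

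$$\nu=Q\min\{1,(d/\kappa)^3\},\qquad \rho=\min\{1,(\kappa/d)^3\},\qquad z_j=(s_j,t_j)=(du_j,\ dp_j/\nu).$$

Once we know that $\eta^*\sim Q\ell/2$, Theorems 1 and 3 compare $\eta_k$ and $\Gamma(D)$ with $\nu\ell/2$.

The points $z_j$ are uniform in $[0,dh]\times[0,d/\nu]$, where $d/\nu\ge\kappa\to\infty$. Their intensity is $N\nu/d^2=3\ell d\rho$. For every set $T$ of items,

$$\frac{u(T)}{3\ell}=\frac{s(T)}{3\ell d},\qquad \frac{p(T)}{3\nu\ell}=\frac{t(T)}{3\ell d}.\tag{1}$$

To prove convergence in probability, it suffices to find within every subsequence a further subsequence with almost sure convergence. We may therefore assume that $d$ is constant or tends to infinity, and that $h,Q,\nu,\rho,d/\kappa$ have limits $\bar h,\bar Q,\bar\nu,\bar\rho,\tau$ in $[0,\infty]$. Then $\bar h>1$, $0<\bar Q\le1$, $\bar\nu=\bar Q\min\{1,\tau^3\}$ and $\bar\rho=\min\{1,\tau^{-3}\}$.

We may also assume the following properties. Convergence of measures is vague, that is, against continuous functions of compact support.

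- **(R1)** $\frac2N\sum_ja_j\delta_{(u_j,p_j)}$ converges to Lebesgue measure on $\mathcal B=[0,\bar h]\times[0,1]$.
- **(R2)** $\frac1{3\ell d}\sum_j\delta_{z_j}$ converges to $\bar\rho$ times Lebesgue measure on $[0,\lim dh]\times[0,\infty)$.
- **(R3)** For large $n$ and all integers $i\ge0$, at most $6\ell d\,4^i$ points $z_j$ lie in $[0,2^i]^2$.

Indeed, for each test function the means in (R1) and (R2) converge, and the variances are $O(1/N)$ and $O(1/(\ell d))$. Countably many test functions suffice. By Chebyshev's inequality, (R3) fails with probability at most $\sum_i(3\ell d4^i)^{-1}\to0$. Hence all three properties hold almost surely along a subsequence.

From now on we fix a sequence of instances satisfying (R1)–(R3), and pass to further subsequences as needed. The limit measures are absolutely continuous, so convergence also holds for integrals of continuous functions over bounded polygons.

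*Remark.* Rounding all data up to multiples of $n^{-4}$ preserves (R1)–(R3). The theorems therefore also hold for integer data of polynomial size.

### 2.2 The optimal value

**Lemma 1.** *Given a sequence of feasible pairs, there are a subsequence and a closed set $F\subseteq\mathcal B$ with $\operatorname{area}(\mathcal B\setminus F)\le1$ such that every neighborhood of a point of $F$ contains $(u_j,p_j)$ for $\Omega(N)$ free items $j$. Moreover, $\liminf\Phi(x)/\ell\ge p/u$ for all $(u,p)\in F$ with $u>0$.*

*Proof.* Split the measure in (R1) into its interdicted, packed and free parts. Pass to a subsequence on which each part converges. The three limits add up to Lebesgue measure on $\mathcal B$.

The first limit has mass at most $2C_u/N=1$. The second is zero, because for each $\delta>0$ at most $\ell/\delta=o(N)$ packed items have $u_j\ge\delta$. Let $F$ be the support of the third. The area bound follows, and so does the count of free items, since $a_j\le1$. For the last claim, pack $\lfloor\ell/(u+\varepsilon)\rfloor$ free items within $\varepsilon$ of $(u,p)$, and let $\varepsilon\to0$. ■

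**Proposition 1.** *$\eta^*/\ell\to\bar Q/2$.*

*Proof.* The area of $\mathcal B\cap\{p>\lambda u\}$ is $1/(2\lambda)$ for $\lambda\ge1/\bar h$, and $\bar h-\lambda\bar h^2/2$ otherwise. It is strictly decreasing in $\lambda$ and equals $1$ at $\lambda=\bar Q/2$.

If $\lambda>\bar Q/2$, then by (R1) the leader can interdict every item with $p_j>\lambda u_j$. Thus $\eta^*\le\lambda\ell$ for large $n$. If $\lambda<\bar Q/2$, apply Lemma 1 to bilevel optimal pairs. The set $F$ contains a point with $u>0$ and $p>\lambda u$, so $\liminf\eta^*/\ell\ge\lambda$. ■

## 3 Stable solutions of small profit

Both constructions use the same leader's decision. Fix a small $\varepsilon>0$ and a packing $y$ with unused capacity at most $\varepsilon/2$. Let $x$ interdict all unpacked items with $u_j\le1-\varepsilon/2$. By (R1), this costs at most $(1-\varepsilon/2+o(1))C_u$, so $(x,y)$ is feasible. An improving move must add a free item, and hence

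$$u(T_2)>1-\varepsilon\quad\text{for every move }(T_1,T_2)\text{ that improves }(x,y).\tag{2}$$

If $\tau\ge1$, the next two propositions follow from Proposition 1 and $\eta(\mathcal D)\le\eta^*$. In their proofs we thus assume $\tau<1$, so that $\bar\rho=1$.

### 3.1 Level $k$

**Proposition 2.** *$\limsup\eta_k/(\nu\ell)\le1/2$.*

*Proof.* Let $\gamma=(1-\varepsilon)^{-4}$ and $Y=\{j:\ s_j\le1-\varepsilon,\ t_j\le\gamma s_j\}$. By (1) and (R2),

$$\frac{u(Y)}\ell\to\gamma(1-\varepsilon)^3>1,\qquad \frac{p(Y)}{\nu\ell}\to\frac{\gamma^2(1-\varepsilon)^3}2=\frac1{2(1-\varepsilon)^5}.$$

Scan $Y$ by decreasing weight and pack each item that fits. Some item is skipped, and from then on the unused capacity is less than $1$. The items of $Y$ with $u_j\le\varepsilon/2$ come last and have total weight $\Omega(\ell)$, so one of them is skipped too. The final unused capacity is therefore less than $\varepsilon/2$.

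Every packed item weighs at most $(1-\varepsilon)/d$. By (2), an improving move drops more than $d=k-1$ items and adds at least one. Hence the pair is $k$-optimal and $\eta_k\le p(Y)$. Let $\varepsilon\to0$. ■

### 3.2 General families of moves

**Proposition 3.** *If $D\to\infty$, then $\limsup\Gamma(D)/(\nu\ell)\le1/2$.*

*Proof.* Let $\mathcal D$ attain $\Gamma(D)$, and put $\alpha'=\alpha/(1-\varepsilon)^2$. Since $3\int_0^\infty s^2e^{-\alpha's}ds=6/\alpha'^3=(1-\varepsilon)^6$, there are constants $M$ and $\gamma\le(1+\varepsilon)(1-\varepsilon)^{-7}$ with

$$3\gamma\int_0^Ms^2e^{-\alpha's}\,ds=1+\varepsilon.$$

Form a random set $Y$ by including each item with $s_j\le M$ and $t_j\le\gamma s_j$ independently with probability $e^{-\alpha's_j}$. By (1), (R2) and Chebyshev's inequality, in probability,

$$u(Y)/\ell\to1+\varepsilon,\qquad p(Y)/(\nu\ell)\to\gamma(1+\varepsilon)/2.$$

A fixed set $T$ with $u(T)>1-\varepsilon$ lies in $Y$ with probability at most $e^{-\alpha'd\,u(T)}\le e^{-D/(1-\varepsilon)}$. As $|\mathcal D|\le e^D$, with probability tending to one no move of $\mathcal D$ has both $T_2\subseteq Y$ and $u(T_2)>1-\varepsilon$.

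Fix an outcome with all these properties, and let $y$ be a maximal packing within $Y$. Its unused capacity is less than $M/d\le\varepsilon/2$. By (2), the resulting pair is $\mathcal D$-stable. Thus $\Gamma(D)\le p(Y)$, and we let $\varepsilon\to0$. ■

## 4 The matching bounds

We now bound from below the profit of a sequence of pairs $(x,y)$ of one of two types.

- **Type A.** The pairs are $k$-optimal, with $k\ge3$.
- **Type B.** The pairs are stable for the family $\mathcal D^*$ of Section 4.1, where $\ell\ge\ln^3n$ and $\ln^3n\le D\le n$.

### 4.1 A sampled family of moves

A *cell* is the set of items whose points $z_j$ lie in an axis-parallel rectangle. There are at most $(n+1)^4$ distinct cells. Generate a *random move* as follows.

1. Choose $r\ge1$ with probability $2^{-r}$. Choose $r$ cells and $r$ sizes in $\{0,\dots,n\}$, uniformly and independently.
2. From each cell take a uniform subset of the chosen size, or the empty set if the size is too large. Let $T_2$ be their union.
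3. Independently, choose $r'\ge1$ with probability $2^{-r'}$, and let $T_1$ consist of $r'$ independent uniform items. If $T_1$ meets $T_2$, output the empty move.

Any prescribed bounded list of cells and sizes occurs with probability $n^{-O(1)}=e^{-o(D)}$. Given $T_2$, the same holds for any prescribed nonempty set $T_1$ of bounded size.

**Lemma 2.** *For large $n$ there is a family $\mathcal D^*$ of at most $e^D$ moves, including all moves of size at most $3$, such that the random move improves each $\mathcal D^*$-stable pair with probability at most $6ne^{-D}$.*

*Proof.* We use the standard sampling argument for covering problems. Take the $O(n^3)$ moves of size at most $3$, together with $\lceil e^D/3\rceil$ independent random moves. A pair that is improved with probability greater than $6ne^{-D}$ survives all samples with probability at most $e^{-2n}$. There are at most $3^n$ pairs, and $3^ne^{-2n}<1$. ■

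For type B, we thus obtain a contradiction whenever the random move is improving with probability at least $e^{-(1-\delta)D}$ for a fixed $\delta>0$.

### 4.2 Restrictions on the free items

Assume that $\Pi=\lim p(y)/(3\nu\ell)$ exists and is finite, and let $F$ be as in Lemma 1. By (R2), we may assume that $\frac1{3\ell d}\sum_{j\in y}\delta_{z_j}$ converges to a measure $m$ with a density $f$, where $0\le f\le\bar\rho\le1$.

**Lemma 3.** *For large $n$, the unused capacity is less than $2$, and every packed item has $u_j\le6$.*

*Proof.* The region $\mathcal B\cap\{u<2\}$ has area greater than $1$, so some free item weighs less than $2$. This item does not fit, which proves the first claim.

The second claim is immediate if $\bar h<6$. Otherwise $F$ meets the rectangle $(0,3)\times(1/2,1)$, which has area $3/2$. Two free items in it would profitably replace any packed item heavier than $6$. ■

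We treat separately the packed items with large $s_j$ and those described by $f$.

**Lemma 4.** *Let $\sigma'>0$ be a constant. Let $E$ be a set of packed items with $u(E)=\Omega(\ell)$, $\min_{j\in E}s_j\to\infty$, and $t_j\le\sigma's_j$ for all $j\in E$. Then $d\to\infty$, and $F$ has no point with $p>\bar\nu\sigma'u$.*

*Proof.* Lemma 3 gives $s_j\le6d$ on $E$, so $d\to\infty$.

Suppose that $(u,p)\in F$ has $p>\bar\nu\sigma'u$. Choose $u'>u$ and $p'<p$ with $p'>\bar\nu\sigma'u'$. There is a constant $U$ such that $\lfloor V/u'\rfloor p'>\nu\sigma'V$ for all $V\ge U$ and all large $n$. Consequently, every $T_2\subseteq E$ with $U\le u(T_2)\le2U+12$ can be profitably replaced by boundedly many free items near $(u,p)$.

*Type A.* Take $T_2\subseteq E$ with weight in $[U,U+6]$. It has $o(d)$ items, contrary to $k$-optimality.

*Type B.* Let $E_i=\{j\in E:\ 2^{i-1}<s_j\le2^i\}$. Since $\sum_{i\ge2}i^{-2}<1$, some class has $u(E_i)\ge u(E)/i^2$. For this class,

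$$|E_i|=\Omega\big(\ell d/(i^22^i)\big),\qquad i\to\infty,\qquad 2^i<12d.$$

Put $q=\lceil Ud/2^{i-1}\rceil\le(2U+12)d/2^i$. Any $q$ items of $E_i$ weigh between $U$ and $2U+12$. Since $i=O(\ln n)$ and $\ell\ge\ln^3n$, we have $q\le|E_i|/2$ for large $n$.

The class lies in the cell of $[0,2^i]\times[0,\sigma'2^i]$, which has $O(\ell d4^i)$ items by (R3). A uniform $q$-subset of this cell lies in $E_i$ with probability at least

$$\big(\Omega(i^{-2}8^{-i})\big)^q=\exp(-O(di/2^i))=e^{-o(D)}.$$

Hence the random move is improving with probability $e^{-o(D)}$, a contradiction. ■

Lemma 3 gives $u(y)/(3\ell)\to1/3$. By (1) and Fatou's lemma, the numbers

$$\theta=\frac13-\iint sf,\qquad \Pi'=\Pi-\iint tf$$

are nonnegative. Put $\sigma=\Pi'/\theta$ if $\theta>0$, and $\sigma=\infty$ otherwise.

Choose $M_n\to\infty$ so slowly that the sums in (1) over the packed items in $[0,M_n]^2$ tend to $\iint sf$ and $\iint tf$. The set $E_0$ of the other packed items then satisfies $u(E_0)/(3\ell)\to\theta$ and $p(E_0)/(3\nu\ell)\to\Pi'$. For $\sigma'>0$, define

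$$E(\sigma')=\{j\in E_0:\ t_j\le\sigma's_j\}.$$

On this set $s_j\ge M_n/\max\{1,\sigma'\}\to\infty$. If $\theta>0$ and $\sigma'>\sigma$, then

$$u(E_0\setminus E(\sigma'))\le\frac{p(E_0)}{\nu\sigma'}=\Big(\frac\sigma{\sigma'}+o(1)\Big)u(E_0),$$

so $u(E(\sigma'))=\Omega(\ell)$. Applying Lemma 4 and letting $\sigma'\downarrow\sigma$, we obtain

$$\theta>0\ \Longrightarrow\ F\text{ has no point with }p>\bar\nu\sigma u.\tag{3}$$

Since $F$ has a point with $p>0$, it follows that $\sigma>0$.

**Lemma 5.** *There is a convex set $K$ in the quadrant, containing the origin, such that:*

(i) *if $(s,t)\in K$, then $F$ has no point with $u<s$ and $p>\bar\nu t$;*

(ii) *$\iint(s-Wt)_+f\le\iint_K(s-Wt)_+$ for every $W\ge0$.*

*For type A, moreover, $f=0$ almost everywhere outside $K$.*

*Proof. Type A.* Let $K$ be the convex hull of the origin and the support of $m$. The last claim is immediate, and (ii) follows from $f\le1$.

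For (i), write $(s,t)=\sum_i\beta_iz^i$ with distinct $z^i\in\operatorname{supp}m$, $\beta_i\ge0$ and $\sum_i\beta_i\le1$. Every neighborhood of $z^i$ contains $\Omega(\ell d)\gg d$ packed items. Suppose that $(u,p)\in F$ violates (i).

If $d\to\infty$, drop $\lfloor\beta_id\rfloor$ packed items near each $z^i$. Their total weight and profit can be made arbitrarily close to $s$ and $\bar\nu t$. Adding one free item near $(u,p)$ gives an improving move of size at most $d+1=k$.

If $d$ is constant, then $\bar\nu=0$. Some $z^i$ has first coordinate at least $s$, and dropping $d$ items near it gives the same contradiction.

*Type B.* Let $Z$ be the set of Lebesgue points of $f$ in the open quadrant at which $f>0$. Define $K$ as the set of finite sums

$$\sum_i\beta_iz^i\quad\text{with}\quad z^i\in Z,\quad\beta_i\ge0,\quad\sum_i\beta_i\ln\frac1{f(z^i)}<\alpha.$$

This set is convex and contains the origin.

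For (i), take such a representation of $(s,t)$ with distinct $z^i$. Fix a small $\varepsilon>0$ and sufficiently small disjoint squares centered at the $z^i$. For large $n$, the $i$th square contains $\Omega(\ell d)$ packed items. By (R2), they form at least a fraction $f(z^i)-\varepsilon$ of its cell.

Draw a uniform subset of size $\lfloor\beta_id\rfloor$ from each of these cells. All drawn items are packed with probability at least

$$\prod_i(f(z^i)-2\varepsilon)^{\beta_id}\ge e^{-(1-\delta)\alpha d}=e^{-(1-\delta)D}$$

for some fixed $\delta>0$. If $(u,p)\in F$ violates (i), then one free item near $(u,p)$ profitably replaces the drawn items. This contradicts Lemma 2.

For (ii), let $r>0$. If $z\in Z$ and $f(z)>e^{-\alpha r}$, then $z/r\in K$. Thus $\{f>e^{-\alpha r}\}\subseteq rK$ up to a null set. Integrating over the level sets of $f$ gives

$$\iint(s-Wt)_+f\le\int_0^\infty\alpha e^{-\alpha r}\iint_{rK}(s-Wt)_+\,dr=\Big(\int_0^\infty\alpha r^3e^{-\alpha r}dr\Big)\iint_K(s-Wt)_+.$$

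The factor in parentheses is $6/\alpha^3=1$. ■

### 4.3 An extremal problem in the plane

For $t>0$, define

$$G(t)=\sup\{s:\ (s,t')\in K,\ t'\le t\},\qquad H(t)=\max\{G(t),\,t/\sigma\}.$$

The function $G$ is nonnegative, concave and nondecreasing, and $G(t)/t$ is nonincreasing. It is finite for small $t$, by Lemma 5(i) applied to a point of $F$ with $p>0$. Hence it is finite everywhere.

It follows that $H$ is continuous and nondecreasing, and that $H(t)/t$ is nonincreasing. By (3) and Lemma 5(i),

$$F\text{ has no point with }u<H(t)\text{ and }p>\bar\nu t,\quad\text{for any }t>0.\tag{4}$$

**Lemma 6.** *If $\bar\nu=0$, then $H\le1$. If $\bar\nu>0$, then $\int_0^{\bar Q/\bar\nu}H\le\bar Q/\bar\nu$. In both cases, $\int_0^1H\le1$.*

*Proof.* If $\bar\nu=0$, then (4) and Lemma 1 give $\min\{\sup H,\bar h\}\le1$. Since $\bar h>1$, we have $H\le1$.

Let $\bar\nu>0$, and put $g(p)=H(p/\bar\nu)$ and $b=\min\{\bar h,2\}$. By (4) and continuity, $F$ avoids the region $\{p>0,\ u<g(p)\}$. Therefore $\int_0^1\min\{g,b\}\le1$. We must show that $\int_0^{\bar Q}g\le\bar Q$. If $g(\bar Q)\le b$, this follows because $\min\{g,b\}$ is nondecreasing and $\bar Q\le1$.

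Otherwise, since $g(0+)\le1<b$, we have $g(q)=b$ for some $q\in(0,\bar Q)$. Let

$$U=\int_0^q(b-g)=\int_0^1(b-g)_+\ge b-1.$$

We have $g(p)\ge bp/q$ for $p\le q$, so $q\ge2U/b$. We also have $g(p)\le bp/q$ for $p\ge q$. Since $q+\bar Q^2/q$ decreases on $(0,\bar Q]$,

$$\int_0^{\bar Q}g\le\frac b2\Big(q+\frac{\bar Q^2}q\Big)-U\le\frac{b^2\bar Q^2}{4U}\le\frac{b^2\bar Q^2}{4(b-1)}=\bar Q.$$

The last assertion of the lemma follows because $H$ is nondecreasing and $\bar\nu\le\bar Q$. ■

We use Favard's inequality [7]: every nonnegative concave function $\varphi$ on $(0,P)$ satisfies

$$\int_0^P\varphi^2\le\frac4{3P}\Big(\int_0^P\varphi\Big)^2.$$

**Proposition 4.** *For both types, $\Pi\ge1/6$. For type A, equality implies one of the following:*

(a) *$\tau\ge1$, $f=0$ almost everywhere, $\theta=1/3$ and $\sigma=1/2$;*

(b) *$\tau\le1$, $H=1$ on $(0,1]$, and $f$ is almost everywhere the indicator of $\Delta=\{0<t<s<1\}$.*

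*Proof.* Let $W=H(1)$. If $W=0$, then $\theta=0$ and $G=0$. Lemma 5(ii) then gives $\iint sf=0$, contrary to the definition of $\theta$. Hence $W>0$.

Put $\varphi(t)=(G(t)-Wt)_+$, which vanishes for $t\ge1$. Since $W\ge1/\sigma$, we have $W\Pi'\ge\theta$. By Lemma 5(ii),

$$W\Pi\ge\frac13-\iint(s-Wt)f\ge\frac13-\iint_K(s-Wt)_+\ge\frac13-\frac12\int_0^1\varphi^2.\tag{5}$$

We have $H(t)\ge Wt$ on $(0,1]$, so Lemma 6 gives

$$A:=\int_0^1\varphi\le\int_0^1(H(t)-Wt)\,dt\le1-\frac W2.\tag{6}$$

If $A>0$, then $\{\varphi>0\}$ is an interval $(0,P)$ with $P\le1$ and $G(P)=WP$, and $\varphi$ is concave on it. Let $\mu$ be the mean of $G$ on $(0,P)$. Monotonicity and Lemma 6 give $\mu\le G(P)$ and $\mu\le1$. Therefore

$$\frac AP=\mu-\frac{G(P)}2\le\frac\mu2\le\frac12.\tag{7}$$

Favard's inequality yields $\int_0^1\varphi^2\le2A/3$, which also holds when $A=0$. By (5) and (6), $W\Pi\ge(1-A)/3\ge W/6$. This proves $\Pi\ge1/6$.

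Now suppose that $\Pi=1/6$ for type A. Then equality holds throughout (5) and (6).

If $A=0$, then $W=2$ and $f$ is supported in $\{s\le2t\}$. Equality in (5) forces $f=0$ almost everywhere. Hence $\theta=1/3$, $\sigma=1/2$, and $H(t)\ge2t$ for all $t$. Lemma 6 now gives $\bar\nu>0$ and $\bar Q/\bar\nu\le1$, that is, $\tau\ge1$.

If $A>0$, equality also holds in (7). Thus $\mu=G(P)=1$, and $G=1$ on $(0,P]$. Since $\int_0^1H\le1$, we get $H=1$ on $(0,1]$ and $W=P=1$. Equality in (5) forces $f$ to be the indicator of $\Delta$ almost everywhere. Since $f\le\bar\rho$, we have $\bar\rho=1$, that is, $\tau\le1$. ■

*Proof of Theorems 1 and 3.* Proposition 1 determines $\eta^*$, and Propositions 2 and 3 give the upper bounds. Apply Proposition 4 to pairs attaining $\eta_k$ and $\eta(\mathcal D^*)$, respectively. Along every subsequence on which their normalized profit converges, its limit $\Pi$ is finite by the upper bounds, and hence at least $1/6$. Thus $\eta_k/(\nu\ell)\to1/2$. Under the additional hypotheses of Theorem 3, also $\Gamma(D)/(\nu\ell)\to1/2$. Dividing by $\eta^*\sim Q\ell/2$ gives the stated ratios. ■

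## 5 The leader's decision

We prove Theorem 2. Let $(x,y)$ attain $\eta_k$, so that $\Pi=1/6$ by Theorem 1. For every $\lambda>0$, we have the Lagrangian bound

$$\Phi(x)\le\lambda\ell+\sum_{j\text{ packed or free}}(p_j-\lambda u_j)_+.\tag{8}$$

### 5.1 Below the threshold

Let $\tau<1$, so that Proposition 4(b) holds. By (4), the set $F$ avoids $\{u<1,\ p>0\}$, whose intersection with $\mathcal B$ has area $1$. Since $F$ is closed, it contains the part of $\mathcal B$ with $u\ge1$. In particular $(1,1)\in F$, and Lemma 1 gives $\liminf\Phi(x)/\ell\ge1$.

For the converse, fix $\varepsilon\in(0,1/4)$ and take $\lambda=1/(1-\varepsilon)$ in (8). Packed items with $z_j\in\Delta$ have $p_j\le\nu u_j\le\lambda u_j$. Since $\iint_\Delta t=1/6=\Pi$, all other packed items have total profit $o(\ell)$. The packed items therefore contribute $o(\ell)$ to (8).

The point $(1,0)$ lies in the support of $m$. Hence at least $d$ packed items have $s_j\ge1-\varepsilon$ and $t_j\le\varepsilon$. A free item $i$ with $p_i>\lambda u_i$ has $u_i<1-\varepsilon$, so it can be exchanged for $\lceil\lambda du_i\rceil\le d$ of them. By $k$-optimality,

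$$p_i\le(\lambda du_i+1)\,\varepsilon\nu/d\le\varepsilon p_i+\varepsilon\nu/d.$$

Thus $t_i\le2\varepsilon$ and $s_i\le dp_i=\nu t_i\le2\varepsilon$. By (1) and (R2), all such items have total profit $O(\varepsilon^3\ell)$.

Letting $\varepsilon\to0$ in (8) gives $\Phi(x)/\ell\to1$. By Proposition 1, $\Phi(x)/\eta^*\to2/\bar Q$.

### 5.2 Above the threshold

Let $\tau>1$, so that $d\to\infty$, $\bar\nu=\bar Q$, and Proposition 4(a) holds. Put $\lambda_0=\bar Q/2$. By (3), the set $F$ avoids $\{p>\lambda_0u\}$, whose intersection with $\mathcal B$ has area $1$. Hence $F=\mathcal B\cap\{p\le\lambda_0u\}$. In particular, $(v,\lambda_0v)\in F$ for $0\le v\le1$.

Fix $\varepsilon\in(0,1)$ and take $\lambda=\lambda_0+\varepsilon$ in (8).

**Packed items.** Since $f=0$, the packed items outside $E_0$ have weight $o(\ell)$. For each $\sigma'<1/2$, Lemma 4 and $(1,\lambda_0)\in F$ give $u(E(\sigma'))=o(\ell)$. Letting $\sigma'\uparrow1/2$, we obtain $\sum_{j\in y}(\lambda_0u_j-p_j)_+=o(\ell)$.

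We also have $p(y)-\lambda_0u(y)=o(\ell)$. Hence $\sum_{j\in y}(p_j-\lambda_0u_j)_+=o(\ell)$.

**Free items.** Those with $\lambda u_j<p_j\le\varepsilon/d$ have $z_j\in[0,\varepsilon/\lambda_0]\times[0,\varepsilon/\nu]$. Their total profit is $O(\varepsilon^3\ell)$ by (1) and (R2). We claim that the free items with $p_j>\max\{\lambda u_j,\varepsilon/d\}$ have total profit at most $1$ for large $n$.

Otherwise, along a subsequence, collect such items until their profit reaches $\varepsilon/3$. This gives a set $S$ with

$$|S|\le\lceil d/3\rceil,\qquad u(S)\le2/\lambda_0,\qquad p(S)-\lambda_0u(S)\ge\delta:=\varepsilon^2/(3\lambda).$$

Put $U=2/\lambda_0+1$ and $r=\lceil U+6\rceil$, and fix a small $\delta'>0$. Since $u(E(1/2+\delta'))=\Omega(\ell)$, we can choose $T_2\subseteq E(1/2+\delta')$ with weight $V\in[U,U+6]$. This set has $o(d)$ items and profit at most $(\lambda_0+\delta'+o(1))V$.

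We may assume that $(V-u(S))/r\to v\in[1/r,1]$. Choose $r$ free items within $\delta'$, in each coordinate, of the point $(v-2\delta',\lambda_0(v-2\delta'))\in F$. For small $\delta'$, their profit-to-weight ratios are below $\lambda$, so they are not in $S$.

Let $T_1$ consist of these items and $S$. For large $n$,

$$u(T_1)\le V,\qquad p(T_1)-p(T_2)\ge\delta-O(\delta')-o(1),$$

where the implied constant depends only on $\lambda_0$. For small $\delta'$, this is an improving move of size $d/3+o(d)\le k$. The contradiction proves the claim.

Inequality (8) now gives $\Phi(x)\le(\lambda_0+O(\varepsilon)+o(1))\ell$. Since $\Phi(x)\ge\eta^*$, Proposition 1 yields $\Phi(x)/\eta^*\to1$. This completes the proof of Theorem 2. ■
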